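# Size versus Hoffman Constant in Semidefinite Descriptions of Eigenvalue Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint that the $j$ largest eigenvalues of a symmetric matrix of order $n$ have a nonpositive sum can be written as a linear matrix inequality in many ways. We ask how small the normalized Hoffman constant can be made with an inequality of prescribed size and no auxiliary variables. For $1\le j\le m\le n/2$ and size $\binom nm$, the answer in the Frobenius norm is $\sqrt{n/m}$, up to absolute factors. A corresponding formula holds for every unitarily invariant norm. In particular, in the Frobenius norm, no such description of the semidefinite cone of polynomial size improves on the order $\sqrt n$ given by the largest eigenvalue, and a bounded constant requires exponential size. The lower bound comes from a norm estimate for the image of a random matrix under a positive linear mapping.

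**Key words:** Hoffman-type estimates; Eigenvalue inequality constraints; Linear matrix inequalities; Additive compound matrices; Positive linear mappings

## 1. Introduction and preliminary results

An estimate of the type introduced by Hoffman [8] bounds the distance to a constraint set by a multiple of the residual. The best multiple depends on the inequalities chosen to describe the set. Let $\mathscr S_n$ be the space of real symmetric matrices of order $n$, let $f_j(X)$ be the sum of the $j$ largest eigenvalues of $X\in\mathscr S_n$, and set
$$\mathscr K_j=\{X\in\mathscr S_n: f_j(X)\le 0\}.$$
Azé and Hiriart-Urruty [1, Theorem 2.1] proved that the Frobenius distance from $X$ to $\mathscr K_j$ is at most $(\sqrt n/j)f_j(X)^+$, and that $\sqrt n/j$ is optimal for this residual. For the negative semidefinite cone $\mathscr K_1$ they compare two residuals: $\lambda_{\max}$, with constant $\sqrt n$, and the signed distance function, with constant $1$. Only the first has the form $\lambda_{\max}(\mathscr A(X)-B)$ in which they go on to study semidefinite constraints. We ask what lies between the two: *how much can the constant be reduced by describing the same cone with a larger linear matrix inequality?*

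We use the following notation. The vector $\lambda(X)$ lists the eigenvalues of $X$ in nonincreasing order, $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean norm of a vector. The letter $\nu$ denotes both a symmetric gauge function on $\mathbb R^n$ and the unitarily invariant norm $X\mapsto\nu(\lambda(X))$. Its dual is $\nu_*$ and its distance is $d_\nu$. With $\mathbf 1_r=(1,\dots,1,0,\dots,0)$ having $r$ ones, put
$$\varphi(r)=\nu(\mathbf 1_r).$$
Thus $\varphi(r)=\sqrt r$ for the Frobenius norm. Gauge functions are monotone on $\mathbb R^n_+$ (see [4, Chapter IV]), and averaging over permutations gives $\nu_*(\mathbf 1_r)=r/\varphi(r)$. Hence $\varphi(r)$ is nondecreasing and $\varphi(r)/r$ is nonincreasing.

A *description of size $N$ with constant $H$* of a closed convex cone $\mathscr K$ is a function $f(X)=\lambda_{\max}(\mathscr A(X)-B)$, with $\mathscr A$ linear into $\mathscr S_N$ and $B\in\mathscr S_N$, such that
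$$f(X)^+\le d_\nu(X,\mathscr K)\le H\,f(X)^+\quad\text{for all }X. \tag{1}$$
The left inequality only fixes the scale: every $f$ of this form with $[f\le0]=\mathscr K$ satisfies it after multiplication by a positive number. Replacing $X$ by $sX$, dividing by $s$ and letting $s\to\infty$ shows that one may always take $B=0$. Let $h_\nu(\mathscr K,N)$ be the infimum of the constants of all descriptions of size at most $N$. We omit $\nu$ for the Frobenius or Euclidean norm, and write $\asymp$ for equality up to absolute positive factors.

Our main result (Theorem 3.1) is that, for every unitarily invariant norm,
$$h_\nu\Big(\mathscr K_j,\binom nm\Big)\asymp\frac{\varphi(n)}{\varphi(m)}\qquad\text{whenever }1\le j\le m\le n/2 .$$
For $j=m$, it says that the estimate of [1], once normalized, is optimal up to an absolute factor among all descriptions of the same size. For $j=1$ it gives the whole trade-off for the semidefinite cone (Corollary 3.1). Section 4 shows that the orthant obeys a different law, so the result cannot be obtained by restriction to diagonal matrices.

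Work on Hoffman constants, such as [1, 6, 11, 13], takes the system as given. Lower bounds on the size of spectrahedral descriptions [10, 14] concern the set and not its residual. The bounds of [7, 17] concern approximations of the semidefinite cone by polyhedra or by small blocks, whereas here the cone is described exactly and the blocks are unrestricted. For norms, the analogous question with scalar inequalities is the classical approximation of convex bodies by polytopes (see [3]). Its counting arguments do not extend to matrix inequalities, since the Euclidean norm of $\mathbb R^k$ is exactly the largest eigenvalue of a linear matrix of order $k+1$. We know of no earlier lower bound for $h_\nu$ that allows arbitrary $\mathscr A$.

We begin with a consequence of duality. Set
$$D_j=\Big\{y\in\mathbb R^n:\ 1/j\ge y_1\ge\dots\ge y_n\ge0,\ \textstyle\sum_i y_i=1\Big\}.$$

**LEMMA 1.1.** *For all $X\in\mathscr S_n$,*
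$$d_\nu(X,\mathscr K_j)=\max_{y\in D_j}\frac{\langle y,\lambda(X)\rangle^+}{\nu_*(y)}. \tag{2}$$
*Moreover, for $j\le r\le n$,*
$$\frac{\varphi(r)}{r}f_r(X)^+\le d_\nu(X,\mathscr K_j)\le\frac{\varphi(n)}{j}f_j(X)^+. \tag{3}$$

*Proof.* By [12], $f_j$ is the support function of $\Omega_j=\{0\preceq Y\preceq I:\operatorname{Trace}Y=j\}$. The polar cone of $\mathscr K_j$ is therefore $\mathbb R_+\Omega_j$, and $d_\nu(X,\mathscr K_j)$ is the maximum of $\operatorname{Trace}(XY)$ over the $Y$ in that cone with $\nu_*(Y)\le1$. For a prescribed spectrum of $Y$, the maximum of $\operatorname{Trace}(XY)$ is $\langle\lambda(Y),\lambda(X)\rangle$. This gives (2).

The left inequality in (3) is the choice $y=\mathbf 1_r/r$. The right one holds because $X-(f_j(X)^+/j)I\in\mathscr K_j$. □

## 2. Norm estimates for positive linear mappings

For positive semidefinite matrices $A_1,\dots,A_n\in\mathscr S_N$ and $T\subset[n]=\{1,\dots,n\}$, write $A_T=\sum_{i\in T}A_i$. For a random matrix or scalar $Z$, write $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$.

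We expand functions of independent random variables in a product basis, and follow the levels of the expansion under repeated multiplication by a random matrix. This is the Fock space approach to matrix concentration, for which see [2]. The use of positivity is in the spirit of Rudelson [15]. It enters through the inequality
$$\Big|\sum_T\sum_{i\in T}\langle v_T,A_iu_{T\setminus i}\rangle\Big|\le\Big(\sum_T\langle v_T,A_Tv_T\rangle\Big)^{1/2}\Big(\sum_T\langle u_T,A_{[n]}u_T\rangle\Big)^{1/2}, \tag{4}$$
valid for all families $(u_T)$, $(v_T)$ in $\mathbb R^N$. To obtain it, apply the Cauchy–Schwarz inequality to the vectors $A_i^{1/2}v_T$ and $A_i^{1/2}u_{T\setminus i}$, indexed by the pairs $(T,i)$ with $i\in T$.

### 2.1. RANDOM SUMS OF POSITIVE SEMIDEFINITE MATRICES

From now on, $\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs, independent of all other variables.

**LEMMA 2.1.** *Let $t\ge1$ be an integer and $N\le e^t$. Let $A_1,\dots,A_n\in\mathscr S_N$ be positive semidefinite matrices whose entries are polynomials of degree at most $2$ (possibly constant) in a standard Gaussian vector $g$. Assume that $\|A_{[n]}\|_{L^{2t}}\le\alpha$, and that $\|A_T\|_{L^{2t}}\le\beta$ whenever $|T|\le t$. Then*
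$$\mathbb E\Big\|\sum_i\varepsilon_iA_i\Big\|\le30\sqrt{\alpha\beta}.$$

*Proof.* Gaussian hypercontractivity [9, Chapter 5] states that a real polynomial $q(g)$ of degree at most $k$ satisfies $\|q\|_{L^p}\le(p-1)^{k/2}\|q\|_{L^2}$ for $p\ge2$. By Minkowski's inequality in $L^{p/2}$, the same holds for $\mathbb R^N$-valued polynomials. Take $p=4t/(2t-1)$, for which $(p-1)^{2t}\le9$. Hölder's inequality then gives, for every $\mathbb R^N$-valued polynomial $q(g)$ of degree at most $2t$ and every random matrix $Z$,
$$\mathbb E\big(\|Z\|\,|q|^2\big)\le9\,\|Z\|_{L^{2t}}\,\mathbb E|q|^2. \tag{5}$$

Let $\mathscr P_s$ be the space of functions $u=\sum_{|T|\le s}\varepsilon_Tu_T(g)$, where $\varepsilon_T=\prod_{i\in T}\varepsilon_i$ and the $u_T$ are $\mathbb R^N$-valued polynomials of degree at most $2s$. Multiplication by $Q=\sum_i\varepsilon_iA_i$ maps $\mathscr P_s$ into $\mathscr P_{s+1}$. For $u,v\in\mathscr P_t$,
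$$\mathbb E\langle v,Qu\rangle=\mathbb E\sum_T\sum_{i\in T}\big(\langle v_T,A_iu_{T\setminus i}\rangle+\langle u_T,A_iv_{T\setminus i}\rangle\big).$$
Apply (4) to both terms, then the Cauchy–Schwarz inequality for the expectation, and then (5). This yields
$$|\mathbb E\langle v,Qu\rangle|\le18\sqrt{\alpha\beta}\,(\mathbb E|u|^2)^{1/2}(\mathbb E|v|^2)^{1/2}.$$
Taking $v=Qu$ shows that $\mathbb E|Qu|^2\le18^2\alpha\beta\,\mathbb E|u|^2$ on $\mathscr P_{t-1}$. Iterating from the coordinate vectors $e_k\in\mathscr P_0$, we get
$$\mathbb E\|Q\|^{2t}\le\sum_{k=1}^N\mathbb E|Q^te_k|^2\le N\big(18\sqrt{\alpha\beta}\big)^{2t}.$$
It remains to note that $18N^{1/2t}\le18\sqrt e<30$. □

The next lemma will supply $\beta$. For $m=1$ it is a form of the matrix Chernoff inequality for small means [18]. What matters here is that the same $\kappa$ bounds the sum of any $m$ terms.

**LEMMA 2.2.** *Let $A_1,\dots,A_n\in\mathscr S_N$ be fixed positive semidefinite matrices, let $m\ge1$ be an integer, and let $0<\delta<\kappa\le1$. Assume that $A_{[n]}\preceq I$, and that $A_T\preceq\kappa I$ whenever $|T|\le m$. Let $S\subset[n]$ contain each index independently with probability $\delta$. Then, for every integer $t\ge1$,*
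$$\|A_S\|_{L^{2t}}\le6N^{1/2t}\kappa\,a,\qquad\text{where } a=\max\Big\{1,\frac{2t}{m\log(\kappa/\delta)}\Big\}.$$

*Proof.* Let $\xi_i$ be the indicator of $i\in S$. Put $\sigma=\sqrt{\delta(1-\delta)}$ and $\chi_i=(\xi_i-\delta)/\sigma$. The products $\chi_T$ form an orthonormal basis, and
$$\xi_i=\delta+\sigma\chi_i,\qquad \xi_i\chi_i=\sigma+(1-\delta)\chi_i.$$
Hence, for an $\mathbb R^N$-valued function $u=\sum_T\chi_Tu_T$,
$$(A_Su)_T=\big(\delta A_{[n]\setminus T}+(1-\delta)A_T\big)u_T+\sigma\sum_{i\in T}A_iu_{T\setminus i}+\sigma\sum_{i\notin T}A_iu_{T\cup i}.$$
Multiplication by $A_S$ is thus a self-adjoint operator that is block tridiagonal with respect to the level $|T|$.

Set $b_r=\kappa(1+r/m)$. Splitting $T$ into pieces of cardinality at most $m$ gives $\|A_T\|\le b_r$ for $|T|\le r$. The diagonal block at level $r$ therefore has norm at most $\delta+b_r\le2b_r$. By (4), the blocks between levels $r-1$ and $r$ have norm at most $\sqrt{\delta b_r}\le b_r\sqrt{\delta/\kappa}$.

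Expand $\mathbb E\langle e_k,A_S^{2t}e_k\rangle$ as a sum over at most $3^{2t}$ paths of levels from $0$ to $0$. A path whose highest level is $r$ changes level at least $2r$ times. Its contribution is consequently at most $(2b_r)^{2t}(\delta/\kappa)^r$ in absolute value. Since $a\ge1$, we have $1+r/m\le a\,e^{r/(am)}$, and so
$$(1+r/m)^{2t}\le a^{2t}e^{2tr/(am)}\le a^{2t}(\kappa/\delta)^r.$$
Each path thus contributes at most $(2\kappa a)^{2t}$. Summing over the paths and over $k$ gives $\mathbb E\operatorname{Trace}A_S^{2t}\le N(6\kappa a)^{2t}$. □

### 2.2. THE IMAGE OF A RANDOM MATRIX

A linear mapping $\Psi:\mathscr S_n\to\mathscr S_N$ is *positive* if $X\succeq0$ implies $\Psi(X)\succeq0$. We do not assume complete positivity. Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^n$, and set
$$G=\frac1n\sum_{i=1}^n\varepsilon_i\,g_ig_i^T.$$
For $T\subset[n]$, let $P_T$ be the orthogonal projection onto the span of the $g_i$, $i\in T$.

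**THEOREM 2.1.** *Let $m\ge1$, $N\le\binom nm$ and $5\sqrt{m/n}\le\kappa\le1$. Let $\Psi:\mathscr S_n\to\mathscr S_N$ be positive, with $\Psi(I)\preceq I$ and $\Psi(P)\preceq\kappa I$ for every orthogonal projection $P$ of rank at most $m$. Then*
$$\mathbb E\|\Psi(G)\|\le C_0\sqrt\kappa,\qquad C_0=7200 .$$

*Proof.* Put $\ell=\log(en/m)\ge1$, $t=\lceil m\ell\rceil\le2m\ell$ and $\delta=t/n$. Then $N\le(en/m)^m\le e^t$. We also have $\delta\le2\ell e^{1-\ell}$ and $\kappa\ge5e^{(1-\ell)/2}$. Since $2\ell e^{1/2-\ell/4}\le8e^{-1/2}<5$, it follows that $\kappa/\delta\ge e^{\ell/4}$. In particular,
$$\delta<\kappa,\qquad t<n,\qquad\frac{2t}{m\log(\kappa/\delta)}\le16. \tag{6}$$

Let $A_i=\Psi(g_ig_i^T)/n\succeq0$ and $w=\|\frac1n\sum_ig_ig_i^T\|$. The number $\sqrt{nw}$ is the norm of a standard Gaussian matrix of order $n$. It exceeds $2\sqrt n+s$ with probability at most $e^{-s^2/2}$ for $s\ge0$ [5, Theorem II.13]. Integrating this tail gives
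$$\|w\|_{L^{2t}}\le\big(2+2\sqrt{t/n}\big)^2\le16.$$
Since $\frac1n\sum_{i\in T}g_ig_i^T\preceq wP_T$, positivity yields $A_{[n]}\preceq wI$, and $A_T\preceq w\kappa I$ for $|T|\le m$. In particular $\|A_{[n]}\|_{L^{2t}}\le16$.

Apply Lemma 2.2 to the matrices $A_i/w$, conditionally on the $g_i$, with $S$ independent of them. By (6),
$$\|A_S\|_{L^{2t}}\le96\sqrt e\,\kappa\,\|w\|_{L^{2t}}\le1536\sqrt e\,\kappa .$$
The binomial variable $|S|$ has the integer mean $t$, which is therefore a median, so $\mathbb P(|S|\ge t)\ge1/2$. For fixed $T$, the quantity $\mathbb E\|A_T\|^{2t}$ depends only on $|T|$ and is nondecreasing in it. Hence, for $|T|\le t$,
$$\|A_T\|_{L^{2t}}\le2^{1/2t}\|A_S\|_{L^{2t}}\le3600\,\kappa .$$
Lemma 2.1, with $\alpha=16$ and $\beta=3600\kappa$, now applies to $\Psi(G)=\sum_i\varepsilon_iA_i$. □

## 3. Optimal Hoffman-type estimates for descriptions of prescribed size

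### 3.1. DESCRIPTIONS BY ADDITIVE COMPOUND MATRICES

The $l$-th additive compound $X^{[l]}$ is a symmetric matrix of order $\binom nl$ that depends linearly on $X$. Its eigenvalues are the sums of $l$ eigenvalues of $X$ with distinct indices, so $\lambda_{\max}(X^{[l]})=f_l(X)$. We set $X^{[0]}=0\in\mathscr S_1$ and $f_0=0$. By (3), $\varphi(j)f_j/j$ is a description of $\mathscr K_j$ of size $\binom nj$ with constant $\varphi(n)/\varphi(j)$.

To do better we use Kronecker sums of compounds, as in the construction of Sanyal and Saunderson [16, Section 3]. A dyadic rounding keeps the size under control.

**PROPOSITION 3.1.** *Let $M=j2^L\le n$, with $L\ge0$ an integer. Then $\mathscr K_j$ has a description of size at most $(2en/M)^{2M}$ with constant $2+\varphi(n)/\varphi(M)$.*

*Proof.* Let $V=\{1/j,\,1/(2j),\dots,1/M\}$, and let $Z$ be the finite set of those $z\in D_j$ whose nonzero entries lie in $V$. Define
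$$f(X)=\max_{z\in Z}\frac{\langle z,\lambda(X)\rangle}{\nu_*(z)}.$$
By (2), $f^+\le d_\nu(\cdot,\mathscr K_j)$.

We first write $f$ as a largest eigenvalue. For $z\in Z$ and $0\le k\le L$, let $l_k$ be the number of entries of $z$ that are at least $1/(j2^k)$. Then $l_k\le j2^k$, and
$$z=\sum_{k=0}^Lw_k\mathbf 1_{l_k},\qquad\text{with } w_L=1/M\ \text{ and }\ w_k=1/(j2^{k+1})\text{ for }k<L.$$
Thus $\langle z,\lambda(X)\rangle=\sum_kw_kf_{l_k}(X)$ is the largest eigenvalue of
$$\sum_kw_k\,I\otimes\dots\otimes X^{[l_k]}\otimes\dots\otimes I,$$
a matrix of order $\prod_k\binom n{l_k}$. Divide it by $\nu_*(z)$ and take the direct sum over $z\in Z$. The result has largest eigenvalue $f(X)$. As the $l_k$ determine $z$, its order is at most
$$\prod_{k=0}^L\ \sum_{l\le j2^k}\binom nl\le\prod_{k=0}^L\Big(\frac{en2^k}{M}\Big)^{M2^{-k}}\le\Big(\frac{2en}M\Big)^{2M}.$$

Now let $y\in D_j$, and let $\bar y_i$ be the least element of $V$ with $\bar y_i\ge y_i$. Then $\bar y$ is nonincreasing and $1/M\le\bar y_i\le\max\{2y_i,1/M\}$. Let $p\le M$ be the first index with $\bar y_1+\dots+\bar y_p\ge1$. The numbers $1,\bar y_1,\dots,\bar y_{p-1}$ are integer multiples of $\bar y_p$, so this sum equals $1$. Hence $z=(\bar y_1,\dots,\bar y_p,0,\dots,0)$ belongs to $Z$.

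The partial sums of $z$ dominate those of $y$, and the totals agree. Summation by parts gives $\langle y,\lambda(X)\rangle\le\langle z,\lambda(X)\rangle$. On the other hand, $z\le2y+\mathbf 1_M/M$ and $1=\langle y,\mathbf 1_n\rangle\le\nu_*(y)\varphi(n)$, whence
$$\nu_*(z)\le2\nu_*(y)+\frac1{\varphi(M)}\le\Big(2+\frac{\varphi(n)}{\varphi(M)}\Big)\nu_*(y).$$
The conclusion follows from (2). □

### 3.2. OPTIMALITY AMONG ALL DESCRIPTIONS

**THEOREM 3.1.** *There is an absolute constant $c>0$ such that, for all integers $1\le j\le m\le n/2$ and every unitarily invariant norm $\nu$,*
$$c\,\frac{\varphi(n)}{\varphi(m)}\le h_\nu\Big(\mathscr K_j,\binom nm\Big)\le96\,\frac{\varphi(n)}{\varphi(m)} .$$

*Proof.* We start with the upper bound. If $m<16j$, the description $\varphi(j)f_j/j$ has size $\binom nj\le\binom nm$ and constant at most $16\varphi(n)/\varphi(m)$.

If $m\ge16j$, choose $M=j2^L$ in $(m/32,m/16]$. The function $x\mapsto(2en/x)^{2x}$ increases on $(0,n]$, and $32e<2^7\le(n/m)^7$. The description in Proposition 3.1 therefore has size at most
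$$(32en/m)^{m/8}\le(n/m)^m\le\binom nm .$$
Its constant is at most $3\varphi(n)/\varphi(M)\le96\varphi(n)/\varphi(m)$.

For the lower bound, let $\mathscr A:\mathscr S_n\to\mathscr S_N$ satisfy (1) with $B=0$ and $N\le\binom nm$. Put $\Lambda=64C_0^2$ and $\kappa=1/\Lambda$. If $5\sqrt{m/n}>\kappa$, then $\varphi(n)/\varphi(m)\le n/m<25\Lambda^2$. Since $H\ge1$, the claim then holds with $c=1/(25\Lambda^2)$. Assume from now on that $5\sqrt{m/n}\le\kappa$.

The cone $\mathscr K_j$ contains all negative semidefinite matrices, so $\mathscr A$ is positive. For an orthogonal projection $P$ of rank at most $m$, (1) gives $\lambda_{\max}(\mathscr A(P))\le\nu(P)\le\varphi(m)$. Define
$$R=\mathscr A(I)+\Lambda\varphi(m)I\succ0,\qquad\Psi(X)=R^{-1/2}\mathscr A(X)R^{-1/2}.$$
Then $\Psi$ is positive, $\Psi(I)\preceq I$ and $\Psi(P)\preceq\varphi(m)R^{-1}\preceq\kappa I$. By Theorem 2.1, the random variable $\theta=\|\Psi(G)\|$ satisfies $\mathbb E\theta\le1/8$.

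From $\mathscr A(G)\preceq\theta R$ we obtain
$$\mathscr A(G-\theta I)\preceq\theta\Lambda\varphi(m)I .$$
Let $r=\lfloor n/2\rfloor\ge j$. Applying (3) and (1) at the point $G-\theta I$ gives
$$\varphi(r)\Big(\frac{f_r(G)}r-\theta\Big)\le d_\nu(G-\theta I,\mathscr K_j)\le H\Lambda\varphi(m)\,\theta. \tag{7}$$

We average (7) over the event $E=\{\sum_i\varepsilon_i\ge0\}$. It has probability at least $1/2$, so $\mathbb E(\theta\mid E)\le1/4$. Fix signs in $E$, and choose a set $T$ of $r$ indices with $\varepsilon_i=1$. Almost surely $P_T$ has rank $r$, so $f_r(G)\ge\operatorname{Trace}(P_TG)$. The expectation of $g_i^TP_Tg_i$ is $n$ for $i\in T$ and $r$ for $i\notin T$. Since $\sum_{i\notin T}\varepsilon_i\ge-r$,
$$\mathbb E\big(f_r(G)\mid\varepsilon\big)\ge r+\frac rn\sum_{i\notin T}\varepsilon_i\ge r-\frac{r^2}n\ge\frac r2 .$$
Thus (7) yields $\varphi(r)/4\le H\Lambda\varphi(m)/4$. Finally $r\ge n/3$ gives $\varphi(r)\ge\varphi(n)/3$, and so $H\ge\varphi(n)/(3\Lambda\varphi(m))$. □

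**REMARK 3.1.** For $j\le n/2$, the theorem determines $h_\nu(\mathscr K_j,N)$ up to absolute factors at every size at which a description exists. Indeed, $h_\nu$ is nonincreasing in $N$ and at least $1$, and $\varphi(m+1)\le2\varphi(m)$. Sizes below $\binom nj$ are excluded by the usual degree argument (see [16, Section 3]). On diagonal matrices $\mathscr K_j$ is a polyhedral cone with $\binom nj$ facets. Once the common kernel of the restricted pencil is removed, its determinant is a nonzero polynomial that vanishes on each of them. We have made no attempt to optimize the absolute constants.

### 3.3. THE CASE OF THE SEMIDEFINITE CONE

**COROLLARY 3.1.** *For the Frobenius norm, $n\ge2$ and $n\le N\le e^n$,*
$$h(\mathscr K_1,N)\asymp\sqrt{\frac{n\,\log(en/\log N)}{\log N}} . \tag{8}$$
*In particular:*

(a) *for each fixed integer $k\ge1$, we have $h(\mathscr K_1,n^k)\asymp\sqrt{n/k}$ for all sufficiently large $n$;*

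(b) *every description of $\mathscr K_1$ with constant $H$ has size at least $\exp(c'n/H^2)$, where $c'>0$ is absolute.*

*Proof.* Let $m$ be the largest integer in $[1,n/2]$ with $\binom nm\le N$, and let $\ell=\log(en/m)$. By Theorem 3.1 and Remark 3.1, $h(\mathscr K_1,N)\asymp\sqrt{n/m}$.

We have $\log N\ge m\log(n/m)$. Moreover, either $N<\binom n{m+1}$ or $\log N\le n\le3m$. Hence $\log N\asymp m\ell$. It follows that $\log(en/\log N)=\ell-\log\ell+O(1)$. This quantity is at least $1$, so it is of order $\ell$, which proves (8).

Statement (a) is a special case. So is (b) when $n\le N\le e^n$. Smaller sizes do not occur, and for larger sizes (b) follows from $H\ge1$. □

**REMARK 3.2.** The positive part of the signed distance function $\Delta_{\mathscr K_1}$ of [1, Theorem 2.3] is $d(\cdot,\mathscr K_1)$. The comparison $\lambda_{\max}^+\le\Delta_{\mathscr K_1}^+\le\sqrt n\,\lambda_{\max}^+$ made there thus keeps its order of magnitude for every pencil of polynomial size. The absence of auxiliary variables is essential: $d(X,\mathscr K_1)$ is the least Frobenius norm of a matrix $Y\succeq X$, and this is the value of a semidefinite program of polynomial size.

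## 4. Hoffman-type estimates in the diagonal case

The diagonal section of $\mathscr K_1$ is the orthant $\mathbb R^n_-$, whose Euclidean distance function is $|x^+|$. Descriptions of it are defined as in (1), with $\mathscr A:\mathbb R^n\to\mathscr S_N$.

**THEOREM 4.1.** *For $n\ge2$ and $n^2\le N\le e^n$,*
$$h(\mathbb R^n_-,N)\asymp\sqrt{n/\log N},$$
*and this order is attained by a system of at most $N$ scalar linear inequalities.*

*Proof.* Let $\mathscr A$ be a description of size at most $N$ with constant $H$ and $B=0$. Then $\mathscr A(e_i)\succeq0$ and $\|\sum_{i\in T}\mathscr A(e_i)\|\le\sqrt{|T|}$. Put
$$t=\lceil\log N\rceil,\qquad\Lambda=120^2,\qquad R=\mathscr A(\mathbf 1_n)+\Lambda\sqrt t\,I,\qquad A_i=R^{-1/2}\mathscr A(e_i)R^{-1/2}.$$
Lemma 2.1 applies with $\alpha=1$ and $\beta=1/\Lambda$, so $\theta=\|\sum_i\varepsilon_iA_i\|$ satisfies $\mathbb E\theta\le1/4$. As before, $\mathscr A(\varepsilon-\theta\mathbf 1_n)\preceq\theta\Lambda\sqrt t\,I$. If $n_+$ is the number of positive signs, then
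$$\frac{n_+-n\theta}{\sqrt n}\le|(\varepsilon-\theta\mathbf 1_n)^+|\le H\Lambda\sqrt t\,\theta .$$
Taking expectations gives $H\ge\sqrt{n/t}/\Lambda$.

Conversely, let $s=\lfloor\log_6(N/n)\rfloor$. If $s=0$, then $N<36$ and the residual $\max_ix_i$ suffices. Otherwise $s\asymp\log N$ and $s\le n$. Split $[n]$ into $\lceil n/s\rceil$ blocks of cardinality at most $s$. For each nonempty subset $T$ of a block, choose a $1/2$-net, with at most $5^{|T|}$ points, in the nonnegative part of the unit sphere of $\mathbb R^T$. This gives at most $n6^s\le N$ vectors $y$, each satisfying $\langle y,x\rangle\le|x^+|$.

Given $x$ with $x^+\ne0$, take a block on which $x^+$ has the largest norm, and let $T$ be the set of positive coordinates of $x$ in that block. A net point $y$ within $1/2$ of $x_T/|x_T|$ satisfies
$$\langle y,x\rangle\ge\frac{|x_T|}2\ge\frac{|x^+|}{2\sqrt{\lceil n/s\rceil}} .$$
The maximum of these linear forms is therefore a description with constant $2\sqrt{\lceil n/s\rceil}$. □

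**REMARK 4.1.** For a fixed integer $k\ge2$ and large $n$, size $n^k$ gives the order $\sqrt{n/(k\log n)}$ for the orthant and $\sqrt{n/k}$ for the semidefinite cone. The distance to $\mathscr K_1$ is computed from the eigenvalues alone, yet its optimal descriptions are worse than those of the orthant by a factor of order $\sqrt{\log n}$.

## References

[1] Azé, D. and Hiriart-Urruty, J.-B. (2002), Optimal Hoffman-Type Estimates in Eigenvalue and Semidefinite Inequality Constraints, *Journal of Global Optimization* 24, 133–147.

[2] Bandeira, A.S., Kunisky, D., Nizić-Nikolac, P., Pesenti, L. and Wang, R. (2026), Matrix Concentration and Equivalent Operators on Fock Spaces, arXiv:2610.01982.

[3] Barvinok, A. (2014), Thrifty Approximations of Convex Bodies by Polytopes, *Int. Math. Res. Not.* 2014, 4341–4356.

[4] Bhatia, R. (1997), *Matrix Analysis*, Springer, New York.

[5] Davidson, K.R. and Szarek, S.J. (2001), Local Operator Theory, Random Matrices and Banach Spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, Amsterdam, pp. 317–366.

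[6] Deng, S. and Hu, H. (1999), Computable Error Bounds for Semidefinite Programming, *Journal of Global Optimization* 14, 105–115.

[7] Fawzi, H. (2018), On Polyhedral Approximations of the Positive Semidefinite Cone, arXiv:1811.09649.

[8] Hoffman, A.J. (1952), On Approximate Solutions of Systems of Linear Inequalities, *J. Res. Nat. Bur. Stand.* 49, 263–265.

[9] Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge.

[10] Kummer, M. (2016), Two Results on the Size of Spectrahedral Descriptions, *SIAM J. Optimization* 26, 589–601.

[11] Nishijima, M., Li, G. and Lourenço, B.F. (2026), Radial-Type Error Bounds for Semidefinite Feasibility Problems without Strict Feasibility: Qualitative Estimates and Asymptotic Tightness, arXiv:2608.09013.

[12] Overton, M.L. and Womersley, R.S. (1993), Optimality Conditions and Duality Theory for Minimizing Sums of the Largest Eigenvalues of Symmetric Matrices, *Math. Programming* 62, 321–357.

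[13] Peña, J., Vera, J.C. and Zuluaga, L.F. (2019), New Characterizations of Hoffman Constants for Systems of Linear Constraints, arXiv:1905.02894.

[14] Raghavendra, P., Ryder, N., Srivastava, N. and Weitz, B. (2017), Exponential Lower Bounds on Spectrahedral Representations of Hyperbolicity Cones, arXiv:1711.11497.

[15] Rudelson, M. (1999), Random Vectors in the Isotropic Position, *J. Funct. Anal.* 164, 60–72.

[16] Sanyal, R. and Saunderson, J. (2020), Spectral Polyhedra, arXiv:2001.04361.

[17] Song, D. and Parrilo, P.A. (2021), On Approximations of the PSD Cone by a Polynomial Number of Smaller-Sized PSD Cones, arXiv:2105.02080.

[18] Tropp, J.A. (2012), User-Friendly Tail Bounds for Sums of Random Matrices, *Found. Comput. Math.* 12, 389–434.
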